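\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{df}

\begin{document}

\title{The Normalized Maximum Likelihood for Penalized Linear Models: Optimal Approximation and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Normalized Maximum Likelihood (NML) code is the minimax optimal universal code, but its use requires the logarithm of its normalizer, the stochastic complexity. Markov chain methods have recently been proposed to compute this quantity for penalized and non-smooth models, with no bound on their total running time. We determine how accurately it can be computed in polynomial time. For ridge-penalized logistic regression on an arbitrary design with $N$ observations, the best achievable approximation factor is $\Theta(\log\log N)$, unless $\mathrm{NP}=\mathrm{RP}$. The upper bound is attained by a deterministic algorithm that computes $O(\log\log N)$ effective dimensions of the design. The lower bound also holds for the $\ell_1$ penalty and for non-smooth links, including the sparse Support Vector Machine likelihood. Without a penalty, the complexity is determined within a constant factor by the number of linearly independent subsets of the design, and some smaller constant factor is NP-hard to achieve. For the Lasso and other convex regression models, it can be computed to any additive accuracy in randomized polynomial time.
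\end{abstract}

\begin{IEEEkeywords}
Universal coding, Minimum Description Length, Normalized Maximum Likelihood, stochastic complexity, logistic regression, non-smooth models, hardness of approximation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} Minimum Description Length (MDL) principle ranks statistical models by how well they compress the data~\cite{Grunwald}. Its canonical code is the Normalized Maximum Likelihood (NML) distribution, which minimizes the worst-case regret~\cite{Shtarkov}. The NML codelength is the sum of a goodness-of-fit term and the logarithm of a normalizer, which we call the \textit{stochastic complexity}. The first term requires fitting the model once. The second involves the fit to every possible dataset.

The normalizer can be computed efficiently in special cases such as the multinomial model~\cite{KM}. Elsewhere it is usually replaced by Rissanen's fixed-dimension asymptotics~\cite{Rissanen} or, for penalized models, by upper bounds~\cite{MY}. Suzuki et al.~\cite{SFY} expressed it through the coarea formula. Lau and Choi~\cite{LC} carried this approach to non-smooth estimators, with the Lasso and the sparse Support Vector Machine (SVM) as motivating examples, and proposed a Markov chain for the resulting integrals. They bound the cost of one step of the chain, but not the number of steps in terms of the input size.

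The basic question therefore remains: can the stochastic complexity of such models be computed in polynomial time, and to what accuracy? For Gaussian responses, Mourtada~\cite{Mourtada} characterized the complexity of every constraint set up to constants. For noiseless linear classifiers, the normalizer counts the regions of a hyperplane arrangement, and randomized approximation schemes were recently found~\cite{NBC1,NBC2}. For logistic regression, the literature provides upper bounds~\cite{KN}, asymptotics for structured designs~\cite{JSS}, and worst-case rates over designs~\cite{DJWS,CPZ}. To our knowledge, no hardness of approximation was known for these noisy classifiers, nor any algorithm with an optimal guarantee on every design.

Our contributions are:
\begin{enumerate}
\item We give a deterministic polynomial-time algorithm that approximates the stochastic complexity of ridge-penalized logistic regression within a factor $O(\log\log N)$, for every design and in every dimension (Theorem~\ref{thm:alg}).
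\item We prove that this factor is \textbf{optimal} up to a constant, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). The lower bound covers both the ridge and the $\ell_1$ penalty, and both smooth and non-smooth links. Under the same assumption, no polynomial-time method, Monte Carlo or otherwise, achieves any constant factor for the sparse SVM likelihood.
\item We classify the two neighboring problems. Unpenalized classification admits a constant factor, but not every constant factor unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:unpen}). Convex regression, including the Lasso, admits any additive accuracy, by a short reduction to volume computation (Proposition~\ref{prop:reg}).
\end{enumerate}

\textbf{Notation and Dimensionality:} The sample size is $N$ and the number of features is $P$, with no relation assumed between them. The design $X\in\mathbb{Q}^{N\times P}$ has rows $x_1,\dots,x_N$, and running times are measured in its bit length. Logarithms are natural unless a base is shown, $\|\cdot\|$ is the Euclidean norm, and $\one_j$ is the $j$th coordinate vector.

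\section{A Geometric Framework for the NML of Linear Classifiers}

This section defines the stochastic complexity and develops two tools. We bound it from above by counting linearly independent sets of rows, and from below by measuring the range of a linear statistic.

\subsection{The NML Universal Model with a Penalty}

\begin{definition}[Link]
A \textbf{link} is a nondecreasing function $F:\R\to[0,1]$ such that, for some integer $B\ge1$, $F$ is $B$-Lipschitz and $F(-t)\le B/t$ and $1-F(t)\le B/t$ for all $t>0$.
\end{definition}

For $z\in\R^N$, let $p(\cdot|z)$ be the law of independent labels $y_i\in\{\pm1\}$ with $\Pr(y_i=1)=F(z_i)$. We normalize the \textit{logistic} link as $F(z)=(1+\tanh z)/2$, so that $p(y|z)=\prod_i e^{y_iz_i}/(2\cosh z_i)$. Other examples are the probit link and the non-smooth \textit{SVM link}~\cite{Sollich}, for which the probability of $y_i$ is proportional to $\exp(-\max\{0,1-y_iz_i\})$.

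Given a penalty $g\ge0$ with $g(0)=0$, set
\begin{equation}
C(X)=\sum_{y\in\{\pm1\}^N}\ \sup_{\theta\in\R^P}p(y|X\theta)\,e^{-g(\theta)}.
\end{equation}
The \textbf{stochastic complexity} is $R(X)=\log C(X)\ge0$. It is the minimax regret against the penalized fit, with $e^{-g}$ as the luckiness function~\cite{Grunwald,MY}. We consider $g=0$, the ridge penalty $g=\|\theta\|^2/2$, and the $\ell_1$ penalty $g=\|\theta\|_1$. A regularization parameter is absorbed by scaling $X$. An algorithm \textit{approximates $R$ within a factor $\alpha$} if its output lies in $[R(X),\alpha R(X)]$ with probability at least $2/3$.

We use three immediate facts without comment. Deleting rows or restricting $\theta$ cannot increase $C$. The sum $C$ is subadditive over unions of parameter sets. For $g=0$, it is at most the product of the corresponding sums over any partition of the rows.

For a set $J\subseteq[0,1]$, let $C_m(J)$ be the normalizer of $m$ Bernoulli trials with a common parameter in $J$. Then
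\begin{equation}\label{eq:bern}
\begin{gathered}
C_m([a,a+1/m])\le e,\qquad C_m([0,1])\le2\sqrt m,\\
C_m([1/4,3/4])\ge\sqrt{m/8}\quad\text{if }4\mid m.
\end{gathered}
\end{equation}
The first bound holds because the two label probabilities are at most $a+1/m$ and $1-a$. The second is standard~\cite{WST}. For the third, sum the standard estimate $\binom mi(i/m)^i(1-i/m)^{m-i}\ge(2m)^{-1/2}$ over $m/4\le i\le3m/4$.

\subsection{Upper Bounds from Independent Sets}

Let $\Ind(X)$ be the number of subsets of $\{1,\dots,N\}$, including the empty set, that index linearly independent rows. If $X$ has rank at most $r$, then $\Ind(X)\le\sum_{i\le r}\binom Ni$. Hence $\Ind(X)\le(N+1)^r$, and comparison with $(1+\tau)^N$ gives
\begin{equation}\label{eq:sauer}
\log\Ind(X)\le r\log(1/\tau)+\tau N\qquad(0<\tau\le1).
\end{equation}

\begin{lemma}[Upper Bounds]\label{lem:upper}
\begin{enumerate}
\item[(a)] For every $b\in\R^N$, the $N$ tests $\ip{x_i}\theta\ge b_i$ have at most $\Ind(X)$ joint outcomes as $\theta$ varies.
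\item[(b)] For every link and every offset $o\in\R^N$,
\[
\textstyle\sum_y\sup_\theta p(y|X\theta+o)\le\Ind(X).
\]
\item[(c)] For the logistic link with the ridge penalty, and every decomposition $X=X'+X''$,
\[
R(X)\le\log\Ind(X')+\tfrac12\log\det(I+X''^{T}X'').
\]
\end{enumerate}
\end{lemma}

The random thresholds used for (b) appear in~\cite{CPZ}. The Gaussian mixture used for (c) is that of Kakade and Ng~\cite{KN}.

\begin{IEEEproof}
(a) By Pajor's lemma~\cite{Pajor}, a family of binary vectors has at most as many members as it has shattered coordinate sets. Suppose $\sum_ic_ix_i=0$ with $c\ne0$. Then $\sum_ic_i(\ip{x_i}\theta-b_i)$ does not depend on $\theta$. So the outcome ``true exactly where $c_i>0$'' and its opposite cannot both occur on the support of $c$. Every shattered set is therefore independent.

(b) Let $b_1,\dots,b_N$ be independent with distribution function $F$. The outcomes of the tests $\ip{x_i}\theta+o_i\ge b_i$ have law $p(\cdot|X\theta+o)$. Thus $\sup_\theta p(y|X\theta+o)$ is at most the probability that some $\theta$ produces $y$. Sum over $y$ and apply (a).

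(c) Fix $y$ and $u\in\R^P$, and let
\[
f(\theta)=p(y|X'u+X''\theta)e^{-\|\theta\|^2/2}.
\]
The Hessian of $-\log f$ is at most $M=I+X''^TX''$. Expanding around the maximizer of $f$ gives $\int f\ge(2\pi)^{P/2}(\det M)^{-1/2}\max f$. Hence, with $\xi$ standard Gaussian,
\[
\sup_\theta p(y|X\theta)e^{-\|\theta\|^2/2}\le\sqrt{\det M}\;\E\sup_up(y|X'u+X''\xi).
\]
Sum over $y$ and apply (b) with $o=X''\xi$.
\end{IEEEproof}

\subsection{Lower Bounds from Volumes}

For a positive semidefinite matrix $G$ with eigenvalues $\mu_j$, put $\df(G)=\sum_j\mu_j/(1+\mu_j)$. This quantity is monotone in $G$.

\begin{lemma}[Lower Bounds]\label{lem:lower}
\begin{enumerate}
\item[(a)] Let $a_1,\dots,a_N\in\R^r$ satisfy $\sum_ia_ia_i^T=I$, and let $Z\subset\R^r$ be measurable. Suppose that for each $u\in Z$ some $\theta$ satisfies
\[
\textstyle\frac12\big\|u-\sum_ia_i\E_\theta y_i\big\|^2+g(\theta)\le b.
\]
Then $R(X)\ge\log\vol Z-\frac r2\log(2\pi e)-b$.
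\item[(b)] For the logistic link with the ridge penalty, $R(X)\ge\frac12\df(X^TX)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $\varphi(y)$ be the summand of $C(X)$, let $S(y)=\sum_iy_ia_i$, and let $\gamma$ be the standard Gaussian density on $\R^r$. Then
\[
C(X)=\int\sum_y\varphi(y)\gamma(u-S(y))\,du.
\]
For $u\in Z$ and the corresponding $\theta$, the integrand is at least $e^{-g(\theta)}\E_\theta\gamma(u-S)$. The covariance of $S$ has trace at most $r$. By Jensen's inequality, the integrand is at least $(2\pi e)^{-r/2}e^{-b}$.

(b) Take $y$ uniform. Jensen's inequality and $\log\cosh z\le z^2/2$ give
\[
R(X)\ge\E\sup_\theta\big[\ip y{X\theta}-\tfrac12\|X\theta\|^2-\tfrac12\|\theta\|^2\big].
\]
The right side equals $\frac12\tr X(I+X^TX)^{-1}X^T$.
\end{IEEEproof}

\section{A Multiscale Algorithm for Penalized Logistic Regression}

In this section the link is logistic and $g=\|\theta\|^2/2$. The log-determinant bound alone can exceed $R(X)$ by an arbitrary factor, because a binary label carries at most one bit however long its row is. We correct for this by shortening influential rows, at doubly exponentially spaced scales.

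\subsection{The Reweighting Algorithm}

For weights $\omega_i>0$, define a Gram matrix and leverage scores by
\[
G=\sum_i\omega_ix_ix_i^T,\qquad\lambda_i=\omega_ix_i^T(I+G)^{-1}x_i.
\]
Note that $\sum_i\lambda_i=\df(G)$. Let $L=\lceil\log_2\log_2(N+1)\rceil$, $\delta_s=2^{-2^s}$, and $t_s=\log(1/\delta_s)$. The inner loop of Algorithm~\ref{alg} is a ridge version of the coherence-reducing reweighting of Cohen et al.~\cite{Cohen}.

\begin{algorithm}[h]
\caption{Multiscale Effective Dimensions}\label{alg}
\KwIn{Design $X$.}
\KwOut{Effective dimensions $k_0,\dots,k_L$.}
\For{$s=0$ \KwTo $L$}{
$\omega_i\leftarrow\delta_s^2$ for all $i$\;
\lWhile{some $\lambda_i>\delta_s$}{halve that $\omega_i$}
$k_s\leftarrow\sum_i\lambda_i$\;
}
\end{algorithm}

Since $\lambda_i\le\omega_i\|x_i\|^2$, each weight is halved $O(\log(2+\|x_i\|))$ times per scale. The algorithm therefore runs in polynomial time in exact rational arithmetic.

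\subsection{The Approximation Guarantee}

\begin{theorem}[Multiscale Bounds for the Stochastic Complexity]\label{thm:alg}
For every design $X$,
\[
\frac1{32}\max_{0\le s\le L}t_sk_s\ \le\ R(X)\ \le\ 22\sum_{s=0}^Lt_sk_s.
\]
Hence $R$ can be approximated within a factor $O(\log\log N)$ in deterministic polynomial time.
\end{theorem}

\begin{IEEEproof}
Steps 1 and 2 prove the lower bound. Steps 3 and 4 prove the upper bound.

\textit{1. Small Scales and Small Eigenvalues}

Fix $s$, drop it from the notation, and consider the final weights. We may assume $k>0$. We have $X^TX\succeq\delta^{-2}G\succeq G$. If $s\le4$, then $t<16$, and Lemma~\ref{lem:lower}(b) gives $R\ge k/2\ge tk/32$.

Now let $s\ge5$, so that $t>22$. Let $V$ be spanned by the eigenvectors of $G$ with eigenvalue at least $\sqrt\delta$, and let $r=\dim V$. If $r<k/2$, the remaining eigenvalues sum to at least $k/2$. Then
\[
R\ge\tfrac12\df(\delta^{-1/2}G)\ge\frac{k}{8\sqrt\delta}\ge\frac{tk}{32}.
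\]

\textit{2. Many Large Eigenvalues}

Suppose $r\ge k/2$. Let $Q$ equal $G^{-1/2}$ on $V$ and zero on $V^\perp$, and put $a_i=\sqrt{\omega_i}\,Qx_i\in V$. Then $\sum_ia_ia_i^T$ is the identity on $V$, and
\[
\|a_i\|^2\le(1+\delta^{-1/2})\lambda_i\le\eta:=2\sqrt\delta.
\]
Consider the zonotope
\[
Z=\Big\{\sum_i\xi_ia_i:\ |\xi_i|\le\frac{\|a_i\|}{2\sqrt\eta}\Big\}.
\]
For an $r$-element set $J$, let $a_J$ be the matrix with columns $a_i$, $i\in J$. The volume formula for zonotopes, Hadamard's inequality and the Cauchy--Binet formula give
\begin{align*}
\vol Z&=\eta^{-r/2}\sum_J|\det a_J|\prod_{i\in J}\|a_i\|\\
&\ge\eta^{-r/2}\sum_J(\det a_J)^2=\eta^{-r/2}.
\end{align*}

Fix $u=\sum_i\xi_ia_i\in Z$. Then $|\xi_i|\le1/2$ and $\sum_i\xi_i^2\le r/(8\sqrt\delta)$. Let $v\in V$ minimize the strongly convex function
\[
\sum_i\sqrt{\omega_i}\log\cosh\frac{\ip{a_i}v}{\sqrt{\omega_i}}+\frac{\|v\|^2}2-\ip uv.
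\]
Put $\theta=Qv$ and $z_i=\ip{x_i}\theta=\ip{a_i}v/\sqrt{\omega_i}$. Stationarity reads
\[
v=u-\sum_ia_i\tanh z_i=u-\sum_ia_i\E_\theta y_i.
\]
For $|\xi|\le1/2$, the product $(\xi-\tanh z)z$ is positive only if $z$ has the sign of $\xi$ and $|z|\le2|\xi|$. It is therefore always at most $2\xi^2$. Since $\sqrt{\omega_i}\le\delta$,
\[
\|v\|^2=\sum_i\sqrt{\omega_i}\,(\xi_i-\tanh z_i)z_i\le\frac{r\sqrt\delta}4,
\]
and so $\|\theta\|^2\le\delta^{-1/2}\|v\|^2\le r/4$. Lemma~\ref{lem:lower}(a) applies with $b=r/4$ and yields
\[
R\ge r\Big(\frac t4-\frac12\log(4\pi e)-\frac14\Big)\ge\frac{rt}8\ge\frac{tk}{16}.
\]

\textit{3. A Nested Decomposition of the Design}

Let $O_s$ be the set of rows whose weight is halved at scale $s$. Halving $\omega_i$ divides $\lambda_i$ by at most two, and halving another weight cannot decrease $\lambda_i$. So $\lambda_i>\delta_s/2$ for $i\in O_s$ at termination.

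Let $V_s$ be spanned by the eigenvectors of the final $G$ with eigenvalue at least one. Then $\dist(x_i,V_s)^2\le2x_i^T(I+G)^{-1}x_i$. We obtain
\begin{equation}\label{eq:struct}
\begin{gathered}
\dim V_s\le2k_s,\qquad|O_s|\le2k_s/\delta_s,\\
\sum_{i\notin O_s}\dist(x_i,V_s)^2\le2k_s/\delta_s^2.
\end{gathered}
\end{equation}
Put $U_s=V_s+\dots+V_L$ and $U_{-1}=\R^P$. For $-1\le s<L$, let $A_s$ consist of the rows in $O_{s+1}$ that lie in none of $O_0,\dots,O_s$. Let $A_L$ consist of the remaining rows. For $i\in A_s$, let $x_i'$ be the orthogonal projection of $x_i$ onto $U_s$, and let $x_i''=x_i-x_i'$. We bound the two terms of Lemma~\ref{lem:upper}(c).

\textit{4. Summation over the Scales}

The number $\Ind(X')$ is at most the product of the corresponding numbers for the groups $A_s$. On the logarithmic scale, $A_{-1}$ contributes at most $|O_0|\log2\le4t_0k_0$. For $0\le s<L$, \eqref{eq:sauer} with $\tau=\delta_{s+1}$ bounds the contribution of $A_s$ by $2t_s\dim U_s+2k_{s+1}$. The group $A_L$ contributes at most $t_L\dim U_L$. Since $t_0+\dots+t_s\le2t_s$,
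\[
\log\Ind(X')\le4t_0k_0+8\sum_{s\ge0}t_sk_s+2\sum_{s\ge1}k_s.
\]

Split $\R^P$ orthogonally into $U_L$ and the blocks $U_s\cap U_{s+1}^\perp$ for $-1\le s<L$. By Fischer's inequality, $\det(I+X''^TX'')$ is at most the product of the determinants of its diagonal blocks. Every $x_i''$ is orthogonal to $U_L$. For $i\in A_q$, the component of $x_i''$ in block $s$ vanishes if $q\le s$. If $q>s$, then $i\notin O_{s+1}$ and this component has norm at most $\dist(x_i,V_{s+1})$.

By \eqref{eq:struct}, block $s$ of $X''^TX''$ thus has trace at most $2k_{s+1}/\delta_{s+1}^2$. Block $-1$ contributes at most $8k_0$ to the log-determinant. For $s\ge0$, the block has dimension at most $2k_s$. Apply $\log(1+\mu)\le\log(1/\tau)+\tau\mu$ to its eigenvalues with $\tau=\delta_{s+1}^2$. It contributes at most $8t_sk_s+2k_{s+1}$. Altogether,
\[
R\le12\sum_{s\ge0}t_sk_s+4t_0k_0+4k_0+3\sum_{s\ge1}k_s\le22\sum_{s\ge0}t_sk_s.
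\]
\end{IEEEproof}

\section{Computational Limits of the Penalized NML}

Theorem~\ref{thm:alg} places $R(X)$ between the largest contribution of one scale and the sum over all scales. We now show that both extremes occur, and that it is NP-hard to tell them apart.

\begin{theorem}[Optimality of the Factor $\log\log N$]\label{thm:hard}
There is an absolute constant $c_0>0$ with the following property. Fix any link, and either the ridge or the $\ell_1$ penalty. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $R$ within a factor $c_0\log\log N$ for all large $N$.
\end{theorem}

We reduce from vertex cover in cubic graphs. There is a constant $c\in(0,1)$ for which it is NP-hard, given a cubic graph on $\nu$ vertices and an integer $\kappa$, to distinguish the following cases~\cite{AK,CC}.
\begin{itemize}
\item \textbf{Yes:} some vertex cover has at most $\kappa$ vertices.
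\item \textbf{No:} every vertex cover has more than $(1+2c)\kappa$ vertices.
\end{itemize}
We may assume that $\nu$ is large and that $\nu/2\le\kappa<\nu/(1+2c)$, since the other instances are trivial. Put $D=\lceil(1+c)\kappa\rceil\in[\nu/2,\nu]$ and $\beta=1-c/3$. In the No case, any set of fewer than $D$ vertices misses more than $c\kappa$ edges. It therefore covers at most a fraction $\beta$ of the $3\nu/2$ edges.

The design below has $L$ levels, each able to contribute about $T$ to the complexity. Rows of a later level have huge coefficients on the earlier levels. Their labels are almost deterministic unless the parameter nearly annihilates those coefficients. A small vertex cover provides a large space of parameters that annihilate enough of them. Without such a cover, the first level in use disables all but a geometrically decreasing part of the later ones.

\subsection{Construction of the Design}

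In this section, $L$ is the largest integer with $2^{4^L}\le\nu$. For $1\le\ell\le L$, set
\[
d_\ell=2^\ell D,\qquad m_\ell=2^{2^{2L-\ell}},\qquad T=4^LD=d_\ell\log_2m_\ell.
\]
Then $64\le m_\ell\le\nu$. The parameter space is $\R^P=\R^{d_1}\oplus\dots\oplus\R^{d_L}$, and $\theta^{(i)}$ denotes the component at \textit{level} $i$. We write $\theta^{\le q}$ for the truncation to the first $q$ levels, whose total dimension is $D_q\le2d_q$.

At level $i$, give each vertex $v$ its own $2^i$ integers $\zeta$ from $\{1,\dots,2^i\nu\}$. Let $W_{i,v}\subset\R^{d_i}$ be spanned by the corresponding \textit{generators} $(1,\zeta,\dots,\zeta^{d_i-1})$. By the Vandermonde determinant, any $D$ of these subspaces span $\R^{d_i}$.

For each coordinate $j$ at level $\ell$, make the following independent random choices.
\begin{itemize}
\item Draw uniform edges $e_{j,1},\dots,e_{j,\ell-1}$.
\item For $i<\ell$, $h\le\ell-i$ and $v\in e_{j,h}$, draw $w_{j,i,h,v}\in W_{i,v}$ as a combination of the generators with independent uniform coefficients in $\{1,\dots,8^T\}$.
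\end{itemize}
For every choice $\sigma$ of endpoints $\sigma_h\in e_{j,h}$, $1\le h<\ell$, define
\begin{equation}\label{eq:row}
a_{j,\sigma}=\one_j+\sum_{i<\ell}\ \sum_{h\le\ell-i}w_{j,i,h,\sigma_h}.
\end{equation}
We call $(j,\sigma)$ a \textit{block} of level $\ell$. There are $H_\ell=2^{\ell-1}d_\ell$ blocks of level $\ell$, and $\sum_\ell H_\ell\le T$. The use of random tuples to amplify a gap goes back to Berman and Schnitger~\cite{BS}.

Let $A=\max\|a_{j,\sigma}\|_1$, $K=4BP^2$, and
\begin{equation}\label{eq:delta}
\sqrt\Delta=2PA^P(B\nu+NKA),
\end{equation}
where $N=\sum_\ell m_\ell H_\ell$. For each block of level $\ell$, the design contains $m_\ell$ copies of the row
\[
x_{j,\sigma}=K\sum_{i\le\ell}\Delta^{\ell-i}a_{j,\sigma}^{(i)}.
\]
We have $\nu\le N\le T\nu\le\nu^3$, so $L=\Theta(\log\log N)$. All entries are integers of polynomial bit length, and the construction takes polynomial time.

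\subsection{Small Covers Force Large Complexity}

\begin{lemma}[Completeness]\label{lem:yes}
In the Yes case, $R(X)\ge cLT/12-1$ for every outcome of the random choices.
\end{lemma}

\begin{IEEEproof}
Fix a cover of size at most $\kappa$. Let $U_\ell\subset\R^{d_\ell}$ be the orthogonal complement of the spaces $W_{\ell,v}$ with $v$ in the cover. Then
\[
\dim U_\ell\ge(D-\kappa)2^\ell\ge cd_\ell/2.
\]
For each $j$, choose a block $(j,\sigma)$ with all $\sigma_h$ in the cover. If $\theta\in U_1\oplus\dots\oplus U_L$, then $\ip{x_{j,\sigma}}\theta=K\theta_j$.

In a basis matrix of $U_\ell$, select a square submatrix of full size with the largest absolute determinant, and let $J_\ell$ be its set of coordinates. These coordinates parametrize $U_\ell$. By Cramer's rule, every other coordinate is a combination of them with coefficients in $[-1,1]$.

Let $K\theta_j$ range freely over $[-4B,4B]$ for $j\in\bigcup_\ell J_\ell$. Then $\|\theta\|_1\le4BP^2/K=1$, so $g(\theta)\le1$. Each such $F(K\theta_j)$ independently covers $[1/4,3/4]$. Keeping only the chosen blocks of these coordinates, \eqref{eq:bern} gives
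\[
C(X)\ge e^{-1}\prod_\ell(m_\ell/8)^{|J_\ell|/2}\ge e^{-1}\prod_\ell m_\ell^{cd_\ell/8}=e^{-1}2^{cLT/8}.
\]
\end{IEEEproof}

\subsection{Geometric Decay in the Absence of a Small Cover}

\begin{lemma}[Rank Decay]\label{lem:rank}
In the No case, the following holds with probability $1-o(1)$. Let $1\le q<\ell\le L$ and $h=\ell-q$. Let $\mathcal A$ be any set of blocks of level $\ell$ whose truncations $a_{j,\sigma}^{\le q}$ do not span $\R^{D_q}$. Then the vectors $a_{j,\sigma}$, $(j,\sigma)\in\mathcal A$, have rank at most $12h\beta^hd_\ell$.
\end{lemma}

\begin{IEEEproof}
We identify two events of high probability and deduce the claim from them.

\textit{1. Few Edge Sequences Are Covered}

Fix $\ell$, $h<\ell$, and a set of fewer than $D$ vertices. Let $Y$ count the coordinates $j$ at level $\ell$ for which this set covers all of $e_{j,1},\dots,e_{j,h}$. Then $Y$ is binomial with mean at most $\mu=\beta^hd_\ell$, so $\E2^Y\le2^{2\mu}$. Thus
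\begin{equation}\label{eq:few}
Y\le2\beta^hd_\ell+3\nu
\end{equation}
except with probability $2^{-3\nu}$. A union bound over at most $L^22^\nu$ choices makes \eqref{eq:few} hold for all of them.

\textit{2. The Coefficients Are Generic}

Condition on the edges. Fix $q$, a block $(j,\sigma)$ of level $\ell>q$, and a set of blocks belonging to coordinates other than $j$. Let $U$ be the span of the truncations of that set. It is independent of $a_{j,\sigma}$.

Suppose that some generator appearing in $a_{j,\sigma}^{\le q}$ lies outside $U$. Given all other coefficients, at most one value of its coefficient puts $a_{j,\sigma}^{\le q}$ in $U$. There are at most $LT2^T$ choices above. So, except with probability $LT4^{-T}$, all of them satisfy
\begin{equation}\label{eq:generic}
a_{j,\sigma}^{\le q}\in U\ \Longrightarrow\ W_{i,\sigma_{h'}}\subseteq U\quad(i\le q,\ h'\le\ell-i).
\end{equation}

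\textit{3. The Rank Bound}

Let $U$ be the span of the truncations of $\mathcal A$. It is spanned by those of a subset $\mathcal A_0$ of fewer than $D_q$ blocks. Since $U$ is proper, it fails to contain some level $i\le q$. Consequently, fewer than $D$ vertices $v$ satisfy $W_{i,v}\subseteq U$.

Suppose that $j$ has a block in $\mathcal A$ but none in $\mathcal A_0$. Since $h\le\ell-i$, \eqref{eq:generic} shows that those vertices cover $e_{j,1},\dots,e_{j,h}$. By \eqref{eq:few}, the number of coordinates with a block in $\mathcal A$ is at most
\[
D_q+2\beta^hd_\ell+3\nu\le10\beta^hd_\ell.
\]
Here we used $\beta\ge1/2$ and $\max\{D_q,\nu\}\le2^{1-h}d_\ell$.

Fix $j$. By \eqref{eq:row}, the part of $a_{j,\sigma}$ at levels above $q$ is an affine function of the $h-1$ binary choices $\sigma_1,\dots,\sigma_{h-1}$. These parts span at most $h$ dimensions. The total rank is at most $10h\beta^hd_\ell+D_q\le12h\beta^hd_\ell$.
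\end{IEEEproof}

\begin{lemma}[Soundness]\label{lem:no}
Whenever the conclusion of Lemma~\ref{lem:rank} holds, $R(X)\le c_1T$ for an absolute constant $c_1$.
\end{lemma}

\begin{IEEEproof}
Parameters with $g(\theta)>N$ contribute at most $2^Ne^{-N}\le1$ to $C(X)$. We may therefore restrict to $\|\theta\|_\infty\le2N$.

\textit{1. Quantization}

For a block of level $\ell$, put $z=\ip{x_{j,\sigma}}\theta$ and define its \textit{bin} as $\min\{\lfloor m_\ell F(z)\rfloor,m_\ell-1\}$. The bin is determined by $m_\ell-1$ threshold tests on $z$. Call the block \textit{active} if its bin is neither $0$ nor $m_\ell-1$. An active block has $|z|\le B\nu$.

By \eqref{eq:bern}, the parameters sharing one vector of bins contribute at most $e^T$ to $C(X)$. It remains to count these vectors.

\textit{2. The First Level in Use}

Put $u^{(i)}=K\Delta^{-i}\theta^{(i)}$. Then
\[
z=\Delta^\ell\ip{a_{j,\sigma}}u,\qquad\|u^{(i)}\|_\infty\le2NK\Delta^{-i}.
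\]
Let $q$ be the least level with $\|u^{\le q}\|_\infty\ge\Delta^{-q-1/2}$, and put $q=L+1$ if there is none. There are three kinds of level.

If $\ell<q$, then $|z|\le A/\sqrt\Delta\le1/(2B\nu)$. So $F(z)$ lies in a fixed interval of length $1/\nu$, and the block has at most two possible bins.

If $\ell=q$, the rows of level $\ell$ have rank at most $D_q\le2d_q$.

If $\ell>q$, every active block satisfies, by \eqref{eq:delta},
\[
|\ip{a_{j,\sigma}^{\le q}}{u^{\le q}}|\le\frac{B\nu+2NKA}{\Delta^{q+1}}<\frac{\|u^{\le q}\|_\infty}{PA^P}.
\]
The truncations of these blocks cannot span $\R^{D_q}$. Otherwise $D_q$ of them would form an invertible integer matrix whose rows have $\ell_1$ norm at most $A$. Its inverse would have entries bounded by $A^P$, contradicting the last display. Lemma~\ref{lem:rank} therefore applies. The rows $x_{j,\sigma}$ of level $\ell$ arise from the $a_{j,\sigma}$ by a common diagonal scaling. So the active rows of level $\ell=q+h$ have rank at most $12h\beta^hd_\ell$.

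\textit{3. Counting the Bins}

Specify $q$, the bins of the blocks below level $q$, and, for each other block, whether it is active or in which extreme bin it lies. There are at most $(L+1)3^T$ specifications. Fix one that is realized, and let $r_\ell$ be the rank of its active rows at level $\ell\ge q$.

The bins of these rows are determined by at most $m_\ell H_\ell$ threshold tests. By Lemma~\ref{lem:upper}(a) and \eqref{eq:sauer} with $\tau=1/m_\ell$, the tests have at most $m_\ell^{r_\ell}e^{H_\ell}$ joint outcomes. Step~2 gives
\[
\sum_{\ell\ge q}r_\ell\log_2m_\ell\le T\Big(2+12\sum_{h\ge1}h\beta^h\Big)=:c_2T.
\]
Hence $C(X)\le1+(L+1)(3e^2)^T2^{c_2T}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
In the Yes case, $R(X)\ge cLT/12-1$. In the No case, $R(X)\le c_1T$ with probability $1-o(1)$. Since $L=\Theta(\log\log N)$, an approximation within $c_0\log\log N$ separates the two cases when $c_0$ is small. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
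\end{IEEEproof}

\begin{remark}[Fitting versus Normalizing]
For the logistic link, each term of $C(X)$ is obtained from a convex program. The difficulty in Theorem~\ref{thm:hard} lies entirely in the sum over labelings.
\end{remark}

\section{Unpenalized Classification and Convex Regression}

\subsection{Classification without a Penalty}

The preceding reduction needs the penalty to keep $\theta$ bounded. Without a penalty, the problem becomes easier.

\begin{theorem}[Constant-Factor Approximability]\label{thm:unpen}
Fix any link and let $g=0$.
\begin{enumerate}
\item[(a)] Every design of rank $k$ satisfies
\[
\max\{k\log2,\ \tfrac12\log\Ind(X)-2k\}\le R(X)\le\log\Ind(X).
\]
Hence $R$ can be approximated within a factor $8$ in randomized polynomial time.
\item[(b)] For some constant $\alpha>1$, it is NP-hard to approximate $R$ within a factor $\alpha$, even when the entries of $X$ are integers bounded by a constant.
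\end{enumerate}
\end{theorem}

Part (a) uses Forster's rescaling of rows~\cite{Forster} and an entropy comparison in the spirit of~\cite{AOV}.

\begin{IEEEproof}
(a) The upper bound is Lemma~\ref{lem:upper}(b). Keeping $k$ independent rows gives $R\ge k\log2$. For the remaining bound, we may assume $P=k\ge1$.

\textit{1. A Bound for Every Weighting}

For $\omega_i>0$, put $G=\sum_i\omega_ix_ix_i^T$ and $a_i=\sqrt{\omega_i}\,G^{-1/2}x_i$. Let $Z=\{\sum_i\xi_ia_i:|\xi_i|\le1/2\}$. Given such $\xi$, the convex function
\[
\theta\mapsto\sum_i\sqrt{\omega_i}\int_0^{\ip{x_i}\theta}(2F(z)-1-\xi_i)\,dz
\]
is coercive. At a minimizer, $\sum_ia_i\E_\theta y_i=\sum_i\xi_ia_i$. So Lemma~\ref{lem:lower}(a) applies with $b=0$.

The numbers $(\det a_J)^2$ form a probability distribution on the row bases $J$, with marginals $\pi_i=\|a_i\|^2$. The inequalities of Hadamard and Jensen give
\[
\vol Z\ge\sum_J(\det a_J)^2\prod_{i\in J}\pi_i^{-1/2}\ge\exp\Big(\frac12\sum_i\pi_i\log\frac1{\pi_i}\Big).
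\]
This distribution is an exponential family in $\log\omega$. Its mean $\pi$ therefore fills the relative interior of the convex hull of the indicator vectors of the bases. By continuity, every $\pi$ in that hull satisfies
\[
R\ge\frac12\sum_i\pi_i\log\frac1{\pi_i}-\frac k2\log(2\pi e).
\]

\textit{2. Comparison with the Independent Sets}

Draw a uniform independent set, with marginals $\pi'$, and extend it to a basis, with marginals $\pi\ge\pi'$. Entropy is subadditive, and the binary entropy of $x$ is at most the increasing function $x\log(e/x)$. Thus
\[
\log\Ind(X)\le\sum_i\pi_i\log\frac1{\pi_i}+k,
\]
which proves the bound. It follows that $\log\Ind(X)\le7.8R(X)$. Finally, $\Ind(X)$ has a fully polynomial randomized approximation scheme~\cite{ALOV}.

(b) The reduction is given in the Appendix.
\end{IEEEproof}

\subsection{The Lasso and Other Convex Regression Models}

Let the loss $\rho$ and the penalty $g$ be convex, nonnegative, and zero at the origin. For real responses, the normalizer is, up to the constant of the noise density,
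\begin{gather*}
C_{\mathrm{reg}}=\int_{\R^N}e^{-\Phi(y)}\,dy,\\
\Phi(y)=\inf_\theta\Big[\sum_i\rho(y_i-\ip{x_i}\theta)+g(\theta)\Big].
\end{gather*}

\begin{proposition}[Polynomial-Time NML for Regression]\label{prop:reg}
Suppose that $\{\Phi\le1\}$ lies between centered balls of given radii $r_0\le r_1$. For $0<\epsilon<1$, a randomized algorithm computes $\log C_{\mathrm{reg}}$ within $\pm\epsilon$, with probability at least $2/3$. It uses a number of operations and tests ``$\Phi(y)\le t$'' that is polynomial in $N$, $1/\epsilon$ and $\log(r_1/r_0)$. For the Lasso, it runs in time polynomial in the input length and $1/\epsilon$.
\end{proposition}

\begin{IEEEproof}
The function $\Phi$ is convex with $\Phi(0)=0$. So $\{\Phi\le t\}$ is convex and lies between the centered balls of radii $\min\{t,1\}r_0$ and $\max\{t,1\}r_1$. Its volume $v(t)$ can therefore be estimated to any relative accuracy by the algorithm of Dyer, Frieze and Kannan~\cite{DFK}.

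Take $h=\epsilon/4$. Rounding $\Phi$ down to a multiple of $h$ shows that
\[
C_{\mathrm{reg}}\le\sum_{j\ge1}\big(e^{-(j-1)h}-e^{-jh}\big)v(jh)\le e^hC_{\mathrm{reg}}.
\]
For $t\ge1$, convexity gives $v(t)\le t^Nv(1)\le e\,t^NC_{\mathrm{reg}}$. The sum can thus be truncated at $jh=O(N\log(2N)+\log(1/\epsilon))$ with relative error at most $h$. Estimate each remaining volume within a factor $e^{\pm h}$, amplifying the success probability by taking medians.

For the Lasso, $\rho(z)=z^2/2$ and $g=\|\theta\|_1$. We may take $r_0=1$ and $r_1=2+\sum_{i,j}|X_{ij}|$. Each test is a rational convex quadratic program, which is solvable in polynomial time.
\end{IEEEproof}

\section{Conclusion}

The stochastic complexity of linear models falls into three computational regimes. For convex regression, smooth or not, it can be computed to any additive accuracy. For unpenalized classification, the best polynomial-time approximation factor is a constant greater than one. For ridge-penalized logistic regression, it is $\Theta(\log\log N)$, and the lower bound extends to the $\ell_1$ penalty and to non-smooth links. The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$.

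Three questions remain open. We have no matching algorithm for the $\ell_1$ penalty, or for penalized models with other links. The designs in Theorem~\ref{thm:hard} have entries with polynomially many bits; for entries of polynomial magnitude, we prove hardness only within some constant factor (Remark~\ref{rem:small}). Finally, the optimal constant in Theorem~\ref{thm:unpen} is unknown.

\appendix[Proof of Theorem~\ref{thm:unpen}(b)]

Take a cubic graph with $\nu$ vertices, edge set $E$, and independence number $\iota$. Let $t$ and $m$ be large constant integers with $4\mid m$, and put $K=2B^2m^{t+2}$. There is one coordinate for each vertex, and one for each of $t$ copies of each edge. A vertex $v$ has $m^t$ rows equal to $K\one_v$. A copy $f$ of the edge $uv$ has the $m$ rows
\[
\one_f+a(\one_u+\one_v),\qquad a=1,\dots,m.
\]
We show that, with an absolute implied constant,
\begin{equation}\label{eq:indep}
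\frac{R(X)}{t\log m}=|E|+\frac\iota2+O\Big(\frac\nu t+\frac\nu{\log m}\Big).
\end{equation}
A minimum vertex cover has $\nu-\iota$ vertices. So $\iota$ differs by at least $c\nu$ between the Yes and No cases, and \eqref{eq:indep} proves the theorem.

\textit{1. The Lower Bound}

Let $U$ be a maximum independent set of the graph. For $v\notin U$, set $\theta_v=1+4Bm$ and delete the rows of $v$. For $v\in U$, let $K\theta_v$ range over $[-4B,4B]$. Every edge then has $\theta_u+\theta_v\ge4Bm$.

For each edge copy $f$, take $\theta_f=-(a_0+\frac12)(\theta_u+\theta_v)$ with $0\le a_0\le m$. These choices favor $m+1$ distinct labelings, each with probability at least $(1-1/(2m))^m\ge1/2$. By \eqref{eq:bern},
\[
C(X)\ge(m^t/8)^{\iota/2}(m/2)^{t|E|}.
\]

\textit{2. The Upper Bound}

Partition the parameters according to $U=\{v:|K\theta_v|\le Bm^t\}$, and let $e(U)$ be the number of edges inside $U$. By \eqref{eq:bern}, a vertex contributes a factor at most $2m^{t/2}$ if it lies in $U$, and at most $2e$ otherwise.

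For a copy $f$ of an edge inside $U$, we have $|a(\theta_u+\theta_v)|\le1/(Bm)$. Its success probabilities are then within $1/m$ of $F(\theta_f)$. Its likelihood is at most $(1+2/m)^m$ times a Bernoulli likelihood, so it contributes at most $2e^2\sqrt m$.

The other $M=t(|E|-e(U))$ edge copies have $mM$ rows, of rank at most $M+\nu$. By Lemma~\ref{lem:upper}(b) and \eqref{eq:sauer}, they jointly contribute at most $m^{M+\nu}e^M$. The total exponent of $m$ is
\[
t|E|+\tfrac t2\big(|U|-e(U)\big)+\nu\le t\big(|E|+\tfrac\iota2\big)+\nu.
\]
The remaining factors, and the sum over $U$, amount to $e^{O(t\nu)}$. This proves \eqref{eq:indep}.\hfill$\blacksquare$

\begin{remark}[Penalized Models with Small Entries]\label{rem:small}
Step~1 uses only parameters whose coordinates are bounded by a constant. After multiplying $X$ by a suitable integer of order $P$, either penalty is at most one on these parameters. Step~2 is unaffected. Thus constant-factor hardness also holds for both penalties, with integer entries of size $O(P)$.
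\end{remark}

\end{document}
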